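\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.3cm,nohead]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A Short Proof of the Convergence Rate for Norm Minimization\\ in Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Alshahrani states that, for a convex vector optimization problem with $q$ objectives, outer approximation by $\ell_p$ norm minimization has Hausdorff error $O(k^{2/(1-q)})$ after $k$ cuts, for each $p\in(1,\infty)$. We give a self-contained proof of about one page. We move the vertices that were cut off to a common distance from the target set, and then send them along their cut normals to an enclosing sphere. The inequality $\|a+b\|_2^2\ge4\ip{a}{b}$ keeps the resulting points apart, and a volume comparison counts them. The proof gives an explicit constant and applies unchanged to every norm, including $\ell_1$ and $\ell_\infty$.
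\end{abstract}

\section{Introduction}\label{sec:intro}

A convex vector optimization problem with $q$ objectives is commonly solved by enclosing a compact slice $A\subset\R^q$ of its upper image in shrinking polytopes $P_0\supseteq P_1\supseteq\cdots$. The norm-minimization algorithm of Ararat, Ulus and Umer \cite{Ararat2022,Ararat2024} projects a farthest vertex of $P_k$ onto $A$ and cuts it off with a halfspace that supports $A$ at the projection. Its progress is measured by the Hausdorff distance $\delta_H(P_k,A)$.

In \cite{Ararat2024} this error is shown to be $O(k^{1/(1-q)})$ for an arbitrary norm and $O(k^{2/(1-q)})$ for the Euclidean norm. Alshahrani \cite[Theorem~11]{AlshahraniLp} extended the faster rate to all $\ell_p$ norms with $1<p<\infty$. This paper gives a simpler proof of that theorem, in a form that does not distinguish between norms.

\medskip
\noindent\emph{Main result} (Theorem~\ref{thm:rate}). \textit{Whatever norm is used in the scalarization, $\delta_H(P_k,A)=O(k^{2/(1-q)})$. The constant, and the iteration from which the bound holds, are explicit and independent of $P_0$.}
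\medskip

The simplification comes from the choice of points that represent the cuts. Earlier proofs start from the support points on $A$. These do not record the depth of the cuts, which has to be recovered by a separate geometric estimate. We use instead the point at distance $h=\delta_H(P_k,A)$ from $A$ on the segment joining each support point to its vertex. Each cut then separates its own point from all later ones with margin $h$, and the rate follows directly.

\subsection{Related Work}\label{sec:related}

The closest argument is that of Ararat et al.\ \cite[Section~7]{Ararat2024}, which builds on the theory of adaptive polyhedral approximation of Kamenev \cite{Kamenev1992,Kamenev1999} and Lotov et al.\ \cite[Chapter~8]{Lotov2004}. It assigns a deviation vector $y-\eta w$ to a cut with support point $y$ and normal $w$. A case distinction on the angle between normals separates these vectors by $\min\{\eta\sqrt2,\sqrt{\eta h}-h\}$. This is useful only for small $h$, so convergence is established beforehand through the theory of $H$-sequences. A counting lemma, an induction and a packing bound for the boundary of a general convex body complete the proof.

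Alshahrani \cite{AlshahraniLp} follows this scheme and refers to \cite{Ararat2024} for part of the separation step. We take from \cite{AlshahraniLp} the idea of expanding a Euclidean square although the algorithm uses another norm. The same scheme has been applied to varying inner-product norms \cite{AlshahraniAdaptive} and to batches of cuts \cite{AlshahraniBatch}.

Our remaining tools are classical. Counting supporting halfspaces on an enclosing sphere is due to Dudley \cite{Dudley1974}; see \cite{HarPeled2019} for an exposition. Adding normals to boundary points, so that the cross term of a square is nonnegative, goes back to Bronshtein and Ivanov \cite{Bronshtein1975}. It appears with unequal step lengths in \cite[Lemma~3]{Naszodi2017}, and the same algebra underlies Minty's parametrization of monotone sets \cite{Minty1962}. The step we have not found in the earlier analyses is the passage to a common distance from $A$.

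\subsection{Contributions}\label{sec:contributions}

\begin{enumerate}[label=(\arabic*)]
\item We derive the rate from two linear inequalities (Lemma~\ref{lem:level}) and the volume of a spherical shell (Lemma~\ref{lem:packing}). The proof needs no case distinction, induction, prior convergence theorem or packing estimate on a general convex surface.
\item We use neither smoothness nor strict convexity of the norm. This answers questions (i) and (ii) of \cite[Section~7]{AlshahraniLp}, on general norms and on $\ell_1$ and $\ell_\infty$.
\end{enumerate}

\subsection{Organization}\label{sec:organization}

Section~\ref{sec:prelim} describes the problem and the algorithm. Section~\ref{sec:lemmas} proves the two lemmas, and Section~\ref{sec:main} deduces the theorem. Section~\ref{sec:conclusion} contains closing comments.

\section{Preliminaries}\label{sec:prelim}

\subsection{Convex Vector Optimization}\label{sec:cvop}

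Let $C\subset\R^q$ be a solid, pointed, polyhedral convex cone. The problem is to minimize, in the order induced by $C$, a continuous $C$-convex map $\Gamma$ over a compact convex set $X$ with nonempty interior. Its upper image is $\Gamma(X)+C$, and the algorithm approximates a compact convex slice $A$ of this set; see \cite[Sections~3--4]{Ararat2024}. We need only the following part of the hypotheses of \cite{AlshahraniLp}.

\begin{assumption}[Standing hypotheses]\label{ass:standing}
We have $q\ge2$, the set $A\subset\R^q$ is nonempty, compact and convex, and $P_0\supseteq A$ is a polytope.
\end{assumption}

\subsection{Norms and Duality}\label{sec:norms}

Fix a norm $\|\cdot\|$ on $\R^q$, with dual norm $\|w\|_*:=\max\{\ip{w}{y}:\|y\|\le1\}$. The distance $d(\cdot,A)$ and the Hausdorff distance $\delta_H$ refer to $\|\cdot\|$. Choose $c>0$ and $\kappa\ge1$ such that
\begin{equation}\label{eq:equiv}
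c\,\|y\|_2\le\|y\|\le c\,\kappa\,\|y\|_2\qquad\text{for all }y\in\R^q.
\end{equation}
For the $\ell_p$ norm with $1\le p\le\infty$, one can take $\kappa=q^{|1/2-1/p|}$.

\subsection{The Algorithm}\label{sec:algorithm}

We analyze the iteration of \cite[Algorithm~1]{AlshahraniLp} and \cite[Algorithm~1]{Ararat2024}. Given $P_k\supseteq A$, choose a vertex $v_k$ of $P_k$ farthest from $A$ and a point $y_k\in A$ nearest to $v_k$, and put $z_k:=y_k-v_k$. Stop if $\|z_k\|$ is at most a prescribed tolerance, which may be zero. Otherwise take a \emph{cut normal} $w_k$ with
\begin{equation}\label{eq:cut}
\|w_k\|_*=1,\qquad \ip{w_k}{z_k}=\|z_k\|,\qquad A\subseteq H_k:=\{y:\ip{w_k}{y-y_k}\ge0\},
\end{equation}
and set $P_{k+1}:=P_k\cap H_k$. Thus normals point inward, as in \cite{Ararat2024}.

For the $\ell_p$ norm with $1<p<\infty$, the algorithm takes the gradient of the norm at $z_k$, whose coordinates are $\operatorname{sgn}(z_{k,m})\,|z_{k,m}|^{p-1}/\|z_k\|_p^{p-1}$. The two equalities in \eqref{eq:cut} follow by substitution, and the inclusion is the first-order optimality condition for $y_k$.

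For a general norm we allow any $w_k$ satisfying \eqref{eq:cut}. One always exists: separating $A$ from the open ball of radius $\|z_k\|$ about $v_k$ gives $w_k$ with $\|w_k\|_*=1$ and $\ip{w_k}{y-v_k}\ge\|z_k\|$ for all $y\in A$, and equality must hold at $y=y_k$. In \cite{Ararat2024} such a vector is obtained from the dual subproblem.

The convex function $d(\cdot,A)$ attains its maximum over $P_k$ at a vertex, and the polytopes are nested. Hence
\begin{equation}\label{eq:depth}
\|z_i\|=\delta_H(P_i,A)\ge\delta_H(P_k,A)\qquad\text{for }i\le k.
\end{equation}

\section{Geometric Lemmas}\label{sec:lemmas}

The first lemma moves the vertices to a common distance from $A$. The second is the usual volume bound for separated points on a sphere.

\begin{lemma}[Leveling]\label{lem:level}
Let $h>0$ satisfy $h\le\|z_i\|$ for $0\le i<k$, and put $u_i:=y_i-h\,z_i/\|z_i\|$. Then, for $0\le i<j<k$,
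\begin{equation}\label{eq:level}
\ip{w_i}{u_j-u_i}\ge h\qquad\text{and}\qquad\ip{w_j}{u_i-u_j}\ge0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:cut}, $\ip{w_i}{y_i-u_i}=\|y_i-u_i\|=h$ for every $i$. The point $u_j$ lies on the segment from $y_j$ to $v_j$, so $u_j\in P_j\subseteq H_i$. Therefore
\[
\ip{w_i}{u_j-u_i}=\ip{w_i}{u_j-y_i}+\ip{w_i}{y_i-u_i}\ge0+h.
\]
Since $\|w_j\|_*=1$ and $y_i\in A\subseteq H_j$, we also have
\[
\ip{w_j}{u_i-u_j}=\ip{w_j}{u_i-y_i}+\ip{w_j}{y_i-y_j}+\ip{w_j}{y_j-u_j}\ge-h+0+h.\qedhere
\]
\end{proof}

\begin{lemma}[Packing on a sphere]\label{lem:packing}
Let $0<r\le\rho$. If $k$ points on a Euclidean sphere of radius $2\rho$ in $\R^q$ have mutual Euclidean distances at least $2r$, then $k\le2q\,(3\rho/r)^{q-1}$.
\end{lemma}

\begin{proof}
The open Euclidean balls of radius $r$ about the points are disjoint and lie in the shell with radii $2\rho-r$ and $2\rho+r$. Comparing volumes and applying the mean value theorem gives
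\[
k\,r^q\le(2\rho+r)^q-(2\rho-r)^q\le2r\,q\,(3\rho)^{q-1}.\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}

Theorem~11 of \cite{AlshahraniLp} is the case $\|\cdot\|=\|\cdot\|_p$, $1<p<\infty$, of \eqref{eq:rate} below.

\begin{theorem}[Convergence rate for every norm]\label{thm:rate}
Let Assumption~\ref{ass:standing} hold, let $A$ lie in a $\|\cdot\|$-ball of radius $R$, and put $\lambda:=9\kappa\,(2q)^{2/(q-1)}$. Every polytope $P_k$, $k\ge1$, generated by the algorithm satisfies
\begin{equation}\label{eq:all-k}
\delta_H(P_k,A)\le\lambda\,k^{2/(1-q)}\,\bigl(R+\delta_H(P_k,A)\bigr).
\end{equation}
Consequently, for every $\varepsilon>0$,
\begin{equation}\label{eq:rate}
\delta_H(P_k,A)\le(1+\varepsilon)\,\lambda R\,k^{2/(1-q)}
\qquad\text{whenever }k\ge\bigl(\lambda(1+1/\varepsilon)\bigr)^{(q-1)/2}.
\end{equation}
For the $\ell_p$ norm with $1\le p\le\infty$, these bounds hold with $\lambda=9\,q^{|1/2-1/p|}(2q)^{2/(q-1)}$.
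\end{theorem}

\begin{proof}
Place the origin at the center of the ball containing $A$. We may take $c=1$ in \eqref{eq:equiv}, because dividing the norm and the cut normals by $c$ preserves the polytopes and divides both $R$ and $\delta_H$ by $c$. Then $\|w_i\|_2\le\kappa$, since $\|w_i\|_2^2\le\|w_i\|_*\|w_i\|\le\kappa\|w_i\|_2$.

Let $h:=\delta_H(P_k,A)$, which we may assume positive, and let $\rho:=R+h$. By \eqref{eq:depth}, Lemma~\ref{lem:level} applies. Its points $u_0,\dots,u_{k-1}$ satisfy $\|u_i\|_2\le\|u_i\|\le\rho$.

\medskip
\noindent\emph{Step 1: Passage to a sphere.}
Follow the ray from $u_i$ in the direction $-w_i$ to the point
\[
s_i:=u_i-t_iw_i\qquad\text{with }t_i>0\text{ and }\|s_i\|_2=2\rho.
\]
The Euclidean distance traveled is at least $\rho$, so $t_i\ge\rho/\kappa$.

\medskip
\noindent\emph{Step 2: Separation.}
For $i<j$, write $s_j-s_i=(u_j-u_i)+(t_iw_i-t_jw_j)$. The inequality $\|a+b\|_2^2\ge4\ip{a}{b}$ and \eqref{eq:level} give
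\[
\|s_j-s_i\|_2^2\;\ge\;4t_i\ip{w_i}{u_j-u_i}+4t_j\ip{w_j}{u_i-u_j}\;\ge\;4\rho h/\kappa.
\]

\medskip
\noindent\emph{Step 3: Counting.}
Apply Lemma~\ref{lem:packing} with $r:=\sqrt{\rho h/\kappa}$, which is at most $\rho$ because $h\le\rho$ and $\kappa\ge1$. We obtain
\begin{equation}\label{eq:count}
k\le2q\left(\frac{9\kappa\,(R+h)}{h}\right)^{(q-1)/2},
\end{equation}
which rearranges to \eqref{eq:all-k}. For $k$ as in \eqref{eq:rate}, the number $\theta:=\lambda k^{2/(1-q)}$ is at most $\varepsilon/(1+\varepsilon)$. Hence \eqref{eq:all-k} yields $h\le\theta R/(1-\theta)\le(1+\varepsilon)\theta R$.
\end{proof}

\begin{remark}[Other selection rules]\label{rem:selection}
The farthest-vertex rule was used only to ensure $\|z_i\|\ge h$. So \eqref{eq:count} holds for any $h>0$ and any run of $k$ cuts made at points $v_i\in P_i$ with $d(v_i,A)\ge h$. In particular, an algorithm that cuts at an arbitrary vertex whose distance exceeds a tolerance $h$ stops after $O(h^{-(q-1)/2})$ cuts, as $h\to0$.
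\end{remark}

\begin{remark}[The Euclidean constant]\label{rem:constant}
The shorter proof does not worsen the constant. For $p=2$, the constant in \cite[Theorem~7.2]{Ararat2024}, as recorded in \cite[Section~3]{AlshahraniAdaptive}, is $16R\,(q\pi_q/\pi_{q-1})^{2/(q-1)}$. Here $R$ is the circumradius of $A$ and $\pi_q$ is the volume of the Euclidean unit ball of $\R^q$. By Jensen's inequality,
\[
\frac{\pi_q}{2\pi_{q-1}}=\int_0^1(1-t^2)^{(q-1)/2}\,dt\ge\Bigl(\frac{\pi}{4}\Bigr)^{q-1}.
\]
That constant is therefore at least $(\pi^2/9)\lambda R$ in every dimension.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The rate $O(k^{2/(1-q)})$ rests on two facts: every cut retains $A$, and every vertex satisfies the cuts made before it. Once the vertices are moved to a common distance from $A$, these facts become the two inequalities \eqref{eq:level}, and it remains only to count points on a sphere. The shape of the norm enters through the single factor $\kappa$, which is at most $\sqrt q$ for all $\ell_p$ norms. The argument does not decide whether this factor can be replaced by an absolute constant.

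\end{document}
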